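# Strong Gaussian Approximation of Absolutely Regular Empirical Processes, with Application to Design-adapted Wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We approximate the sequential empirical process of a stationary, absolutely regular sequence in $\mathbb R^d$ by a Kiefer process. If the mixing coefficients are $O(r^{1-p})$ for some $p>2$, the error after $N$ observations is of order $N^{1/p}$ up to a power of $\log N$, and the exponent $1/p$ cannot be improved. If they decay geometrically, the error is a power of $\log N$. No density, Markov property or non-degeneracy of the limiting covariance is required. As an application we treat first order autoregression with a bounded measurable regression function and a positive, regular innovation density with an exponential moment. With probability tending to one, the noise parts of the design-adapted Haar coefficients are uniformly close to independent Gaussian variables, down to blocks of polylogarithmic size.

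**Key words:** absolute regularity, cumulants, Kiefer process, Komlós–Major–Tusnády approximation, nonparametric autoregression, Unbalanced Haar wavelets.

## 1 Introduction

Much of the theory of wavelet thresholding is developed for Gaussian noise and carried to other models by strong approximation. Delouille, Franke and von Sachs [DFS] follow this route for the model

$$Y_t=m(X_t)+Z_t,\qquad t=1,\dots,N, \tag{1}$$

with Haar wavelets built on the empirical quantiles of the design. Their errors are i.i.d. and independent of the design, and so remain i.i.d. when the data are sorted by $X_t$. A strong approximation of partial sums then makes the wavelet coefficients nearly Gaussian on all levels $2^j\le N^{1-\delta}$. Correlated errors, heteroscedasticity and autoregression are named in [DFS] as the situations that the method should also reach.

In these situations sorting no longer produces an i.i.d. sequence. What is needed instead is a strong approximation of the empirical process of the dependent vectors $(X_t,Z_t)$. To reach every $\delta>0$, its error must be smaller than any power of $N$. (All rates in this paper refer to unnormalised sums.)

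For independent real observations, Komlós, Major and Tusnády [KMT] approximate the sequential empirical process with error $O(\log^2N)$. In $\mathbb R^d$, Csörgő and Horváth [CH] obtain $N^{1/2-1/(4d)}$ up to logarithms. Under dependence, [BP] and [BHS] gain a power of $\log N$ over $\sqrt N$, and Dedecker, Merlevède and Rio [DMR13] gain a small power of $N$. The closest result to ours is [DMR14]. It gives $N^{1/p}$, up to logarithms, for absolutely regular sequences in $\mathbb R^d$ with coefficients $O(r^{1-p})$ and $2<p\le3$. That result stops at $N^{1/3}$ however fast the sequence mixes. For autoregression, the Skorokhod embeddings of [NK] and [GN] have errors of the order of the fourth root of the number of summands. Optimal rates are known for partial sums of a single function of various dependent sequences ([BLW], [MR]), but these results are not uniform over the indicator functions.

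We remove the restriction $p\le3$, in every dimension, and obtain a polylogarithmic error under geometric mixing. Stationarity and the rate of absolute regularity are the only assumptions. In particular the limiting covariance may be singular or nearly so. This is the main difficulty of the proof, and it occurs in autoregression: for the pairs $(X_t,X_{t+1})$, the sums of $f(X_{t+1})-f(X_t)$ stay bounded for every bounded $f$. We handle it by splitting the space into few subspaces, each with its own block length, and by comparing cumulants across block lengths.

Several tools come from earlier work. Kantorovich–Rubinstein duality is used for strong approximation in [DMR13] and [DMR14]. Transport bounds by Gaussian interpolation and Hermite polynomials appear in [LNP], [Bon] and [FK]. Cumulant expansions of Stein's identity go back to [Bar], with versions for local dependence in [Fa] and [LA]. The dyadic factorisation of orthants is standard in discrepancy theory, see [MNT].

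The paper is organised as follows. Section 2 introduces the processes and the wavelets. Section 3 states the results and reduces them to a coupling theorem for random vectors. Section 4 bounds the cumulants of these vectors, and Section 5 turns the bounds into a Gaussian approximation. The proofs are collected in the appendix.

## 2 Empirical processes and design-adapted wavelets

### 2.1 The empirical process of an absolutely regular sequence

Let $(U_t)_{t\in\mathbb Z}$ be strictly stationary in $\mathbb R^d$, with marginal law $P$. Its coefficient of absolute regularity $\beta(r)$ is the total variation distance (the supremum over events) between the law of $((U_t)_{t\le0},(U_t)_{t\ge r})$ and the product of its two marginals. We assume $\sum_r\beta(r)<\infty$ and put

$$R_k(f)=\sum_{t=1}^k\big(f(U_t)-Ef(U_t)\big),\qquad \Lambda(f,g)=\sum_{t\in\mathbb Z}\mathrm{Cov}\big(f(U_0),g(U_t)\big).$$

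Let $\nu_t$ be the law of $(U_0,U_t)$ minus $P\otimes P$. Let $Q$ be the sum of $P$ and the first marginals of all $|\nu_t|$, $t\in\mathbb Z$. From $2|f(x)f(y)|\le f(x)^2+f(y)^2$ we get, as in [Vie],

$$\Lambda(f,f)\le\int f^2dQ,\qquad Q(\mathbb R^d)\le3+4\sum_{r\ge1}\beta(r). \tag{2}$$

Let $G$ be the centred Gaussian process on $L_2(Q)$ with covariance $\Lambda$.

An *orthant* is a product of $d$ sets of the form $\emptyset$, $(-\infty,x)$, $(-\infty,x]$ or $\mathbb R$. We identify sets with their indicators. For any finite measure $\mu$ and $0<\varepsilon\le1$, marginal quantiles give a cover of the orthants by $(C_d/\varepsilon)^{2d}$ balls of radius $\varepsilon\mu(\mathbb R^d)^{1/2}$ in $L_2(\mu)$. By (2) and Dudley's entropy bound, we may therefore take $G$ uniformly continuous on the orthants for the $L_2(Q)$ distance.

A *Kiefer process* is a sequence $K_k=G_1+\dots+G_k$, where the $G_t$ are independent copies of $G$. We want to make

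$$D_N=\max_{k\le N}\ \sup_{O\text{ orthant}}|R_k(O)-K_k(O)|$$

small. All constructions take place on an extension of the underlying probability space.

### 2.2 Regression with design-adapted wavelets

Consider model (1) with real regressors without ties, and let $N$ be a power of two. For $0\le j<\log_2N$, divide the ranks of the design into $2^j$ consecutive blocks of equal length. At the design points, the wavelet $\psi_{jk}$ of [DFS] equals $2^{j/2}$ on the first half of the $k$-th block, $-2^{j/2}$ on its second half, and zero elsewhere. These are the Unbalanced Haar wavelets [GS] of the empirical measure. The empirical coefficients split as

$$\frac1N\sum_tY_t\psi_{jk}(X_t)=\frac1N\sum_tm(X_t)\psi_{jk}(X_t)+\widehat\rho_{jk},\qquad \widehat\rho_{jk}=\frac1N\sum_tZ_t\psi_{jk}(X_t).$$

The choice of thresholds depends on the joint law of the noise parts $\widehat\rho_{jk}$.

## 3 Main results

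### 3.1 Assumptions and main theorems

**Theorem 3.1** *Let $(U_t)$ be strictly stationary in $\mathbb R^d$.*

*(i) Let $N\ge2$, and let $L\in\{1,\dots,N\}$ satisfy $4N\sum_{j\ge1}\beta(jL)\le L$. Then there is a Kiefer process with*
$$E\,D_N\le C_d\,L\,(\log N)^{d+24},$$
*where $C_d$ depends only on $d$.*

*(ii) If $\beta(r)=O(r^{1-p})$ for some $p>2$, there is a Kiefer process with $D_N=O(N^{1/p}(\log N)^{d+26})$ almost surely.*

*(iii) If $\beta(r)=O(e^{-cr})$ for some $c>0$, there is a Kiefer process with $D_N=O((\log N)^{d+27})$ almost surely.*

The power of $N$ in (ii) is optimal. A lower bound of this kind is given in [DMR14], and we include a short proof for completeness.

**Proposition 3.2** *For every $p>2$ there is a real stationary sequence with $\beta(r)=O(r^{1-p})$ such that $\liminf_N\Pr(D_N\ge N^{1/p}/2)>0$, however the Kiefer processes are constructed.*

For regression we use one of the following assumptions.

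**(A1)** The sequence $U_t=(X_t,Z_t)\in\mathbb R^d\times\mathbb R$ is strictly stationary. For some $c>0$, $\beta(r)=O(e^{-cr})$ and $Ee^{c|Z_0|}<\infty$.

**(A2)** The regressors form the stationary autoregression $X_{t+1}=Y_t=m(X_t)+Z_t$, with $m$ bounded and measurable. The $Z_t$ are i.i.d., and $Z_t$ is independent of $(X_s)_{s\le t}$. They have mean zero, variance $\sigma^2$, a finite exponential moment, and a density $f_z>0$ with

$$\sup_{|v|\le2\|m\|_\infty}\int(1+z^2)\frac{f_z(z)^2}{f_z(z+v)}\,dz<\infty. \tag{3}$$

Assumption (A1) allows correlated and heteroscedastic errors, as well as lagged responses among the regressors. Condition (3) holds for Gaussian, Laplace and logistic errors.

**Corollary 3.3** *Assume (A1). For an orthant $O\subset\mathbb R^d$, write $1_O$ and $z1_O$ for the functions $(x,z)\mapsto1_O(x)$ and $(x,z)\mapsto z1_O(x)$. For every large $N$ there is a copy of $G$ such that*

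$$E\sup_O\Big(|R_N(1_O)-\sqrt N\,G(1_O)|+|R_N(z1_O)-\sqrt N\,G(z1_O)|\Big)=O\big((\log N)^{d+27}\big).$$

If $E(Z_t\mid X_t)=0$, then $R_N(z1_O)=\sum_tZ_t1_O(X_t)$. The corollary thus approximates the sums of errors over all boxes at once, including boxes chosen from the data. It does not by itself give the law of the $\widehat\rho_{jk}$, because the random intervals depend on $G$. For autoregression we can take this further step.

**Theorem 3.4** *Assume (A2), and let $N\to\infty$ along powers of two. For each $N$ there are independent standard normal variables $g_{jk}$ such that, with probability tending to one,*

$$\Big|\widehat\rho_{jk}-\frac{\sigma}{\sqrt N}\,g_{jk}\Big|\le\frac{2^{j/2}(\log N)^{31}}N\qquad\text{for all }j,k.$$

On the levels $2^j\le N^{1-\delta}$, the error is at most $N^{-1/2-\delta/2}(\log N)^{31}$. This is the accuracy that Lemma 5.1 of [DFS] provides for independent errors and a fixed design. For example, the maximum of $\sqrt N|\widehat\rho_{jk}|/\sigma$ over these levels has the same Gumbel limit as for Gaussian white noise. No continuity of $m$ is needed.

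### 3.2 Method of proof

We write $|\cdot|$ for the Euclidean norm of vectors and tensors, and $\|\cdot\|_{op}$ for the operator norm. Theorem 3.1 rests on the following statement, in which the dimension does not appear.

**Theorem 3.5** *Let $(\xi_i)$ be a strictly stationary centred sequence in a finite-dimensional Euclidean space, with $|\xi_i|\le1$ and coefficients of absolute regularity $\beta_\xi$. Let $n=2^J\ge4$, and suppose that*

$$b:=\sum_{j\ge2}\beta_\xi(j)\le1/n. \tag{4}$$

*Put $\Gamma_j=E\xi_0\xi_j^\top$ and $\Gamma=\sum_{j\in\mathbb Z}\Gamma_j$. Let $\mathcal T$ be a non-empty finite subset of the unit ball, and let $\ell=\log(n\,\#\mathcal T)$. Then there are independent $\mathcal N(0,\Gamma)$ vectors $\xi_i^*$ with*

$$E\max_{k\le n}\max_{e\in\mathcal T}\Big|\sum_{i\le k}\langle e,\xi_i-\xi_i^*\rangle\Big|\le C\ell^{24},$$

*where $C$ is an absolute constant.*

On a grid of polynomial size, each point lies in $O(\log^dN)$ dyadic boxes, and each orthant is a union of $O(\log^dN)$ such boxes. We obtain Theorem 3.1 by taking for $\xi_i$ the centred and rescaled vector of box counts in the $i$-th stretch of $L$ observations.

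The proof of Theorem 3.5 has two steps. First we show that the cumulants of order three and higher are controlled by the *long-run* standard deviations of two of their arguments. Then we interpolate between the sum and its Gaussian counterpart. The Gaussian part of the interpolation cancels these two standard deviations, and only logarithms remain.

In Sections 4 and 5 the assumptions of Theorem 3.5 are in force, and $C$ denotes absolute constants.

## 4 Approximation of the cumulants

### 4.1 Reducing to a single sum

Consider the $n$ Haar functions $\chi$ on $\{1,\dots,n\}$, with values $0,\pm1$. Those with support of length $2h$ form *level $h$*, for $h=1,2,4,\dots,n/2$. The constant function forms level $n$. Put $\varphi(i)=(\chi(i))_\chi$ and

$$V_i=\varphi(i)\otimes\xi_i,\qquad S_I=\sum_{i\in I}V_i,\qquad S=\sum_{i=1}^nV_i,\qquad S^*=\sum_{i=1}^n\varphi(i)\otimes\xi_i^*.$$

Then $|V_i|^2\le J+1$. The vector $S^*$ determines the $\xi_i^*$, and its covariance is

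$$\Sigma=\Phi\otimes\Gamma,\qquad\Phi=\mathrm{diag}(\#\,\mathrm{supp}\,\chi).$$

The expansion $1_{[1,k]}=\sum_\chi c_\chi(k)\chi$ has at most one non-zero coefficient on each level, and $|c_\chi(k)|\le1$. Hence the seminorm

$$\|x\|=(J+1)^{-1/2}\max_{k\le n,\ e\in\mathcal T}|\langle c(k)\otimes e,x\rangle|$$

is a maximum over $n\,\#\mathcal T$ vectors of length at most one. The maximum in Theorem 3.5 equals $\sqrt{J+1}\,\|S-S^*\|$.

Call a tuple of integers *linked* if the set of its values is an interval of integers. Let $\kappa(\cdot,\dots,\cdot)$ denote the joint cumulant tensor. The *local cumulants* of $S$ are the symmetric tensors

$$\kappa_k=\sum_{(i_1,\dots,i_k)\text{ linked}}\kappa(V_{i_1},\dots,V_{i_k}).$$

**Lemma 4.1** $\ \|\kappa_2-\Sigma\|_{op}\le C\ell$.

### 4.2 Variance and block length of an individual subspace

The nuclear norm of $\Gamma_j$ is at most $2\beta_\xi(|j|)$ for $j\neq0$, and always at most $1$. Hence $\|\Gamma\|_{op}\le3+4b\le4$.

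For $\delta\in\{4,2,1,\dots,1/n\}$, let $F_\delta$ be the spectral subspace of $\Gamma$ for the interval $(\delta/2,\delta]$. For $\delta=1/n$ we use $[0,1/n]$ instead. Split $F_\delta$ in the same way into spectral subspaces $F_{\delta,w}$ of the compression of $\Gamma_0$ to $F_\delta$, with $w\in\{1,1/2,\dots,1/n\}$. Thus $\delta$ measures the long-run variance and $w$ the variance of one term.

For $\alpha=(h,\delta,w)$, let $P_\alpha$ be the orthogonal projection onto the tensor product of the coordinates of level $h$ with $F_{\delta,w}$. There are at most $(J+3)^3$ such projections, and they sum to the identity. Define

$$u_\alpha=1+h\delta\le5n,\qquad r_\alpha=\min\{h,\max(1,w/\delta)\}.$$

Blocks of length $r_\alpha$ are long enough for the cancellation in this subspace to have taken place. They are also short enough for their sums to be small.

**Lemma 4.2** *Let $I$ denote dyadic subintervals of $\{1,\dots,n\}$. For every $\alpha$,*

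*(i) $\ \big\|\sum_{\#I=r_\alpha}E(P_\alpha S_I)(P_\alpha S_I)^\top\big\|_{op}\le12u_\alpha$;*

*(ii) $\ \Pr(|P_\alpha S_I|>21J)\le21\,\#I/n$ whenever $\#I\le r_\alpha$.*

### 4.3 Cumulants of higher order

For a tensor $T$, let $T(e)$ be its contraction with the vector $e$ in the first slot.

**Proposition 4.3** *Let $3\le k\le J+1$ and $T=(P_{\alpha_1}\otimes\dots\otimes P_{\alpha_k})\kappa_k$. There is an index $j\ne1$ such that*

$$\sup_{|e|\le1}|T(e)|\le(C\ell^4)^k\sqrt{u_{\alpha_1}u_{\alpha_j}}.$$

## 5 Gaussian approximation

### 5.1 Outline of the interpolation

Put $\lambda=C_0\ell^{15}$, with $C_0$ a sufficiently large absolute constant. For functions that are smooth on the scale $\sqrt\lambda$, the local cumulants give an approximate integration by parts formula.

**Proposition 5.1** *Let $g$ be a smooth vector field such that, for all $r\ge0$, all $x$ and all unit vectors $v_0,\dots,v_r$,*

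$$|\langle v_0,\nabla^rg(x)[v_1,\dots,v_r]\rangle|\le\gamma_r:=\sqrt{r!}\,\lambda^{-r/2}. \tag{5}$$

*Then*

$$\Big|E\langle S,g(S)\rangle-\sum_{k=2}^{J+1}\frac{\langle\kappa_k,E\nabla^{k-1}g(S)\rangle}{(k-1)!}\Big|\le C\sqrt\ell.$$

Let $f$ be $1$-Lipschitz for $\|\cdot\|$. For $0\le t\le1$, let $f_t$ be the convolution of $f$ with $\mathcal N(0,\Omega_t)$, where $\Omega_t=t\Sigma+\lambda\,\mathrm{Id}$.

**Lemma 5.2** *For $0\le a\le1$, the field $g(x)=(\nabla f_t)(ax)$ satisfies (5). For every tensor $T$ of order $k\ge2$ and every $x$,*

$$|\langle T,\nabla^kf_t(x)\rangle|\le(C\ell)^{(k-1)/2}\sqrt{(k-1)!}\ \sup_{|e|\le1}\big|(\Omega_t^{-1/2})^{\otimes(k-1)}T(e)\big|.$$

We apply these results to the derivative of $Ef_t(\sqrt{1-t}\,S)$. Since $\nabla^kf_t$ is symmetric, any slot of a cumulant may serve as the first one. Choosing the slot with the smallest $u_\alpha$ leads to the following bound.

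**Proposition 5.3** $\ |Ef(S)-Ef(S^*)|\le C\ell^{23}$.

By Kantorovich–Rubinstein duality there is a coupling with $E\|S-S^*\|\le C\ell^{23}$. In view of Section 4.1, this proves Theorem 3.5.

### 5.2 Concluding remarks

We have not tried to optimise the powers of $\log N$, and we do not determine the best ones. Stationarity is used to choose the subspaces $F_{\delta,w}$ independently of time. Absolute regularity is used to separate a stretch of observations from its past and its future simultaneously, so the proof does not cover strong mixing alone. Theorem 3.4 concerns first order autoregression only, and it does not assert that the $g_{jk}$ are independent of the design.

## 6 Appendix

We begin with some facts on cumulants. For random vectors $\eta_1,\dots,\eta_k$,

$$\kappa(\eta_1,\dots,\eta_k)=\sum_\pi c_\pi E[\eta_1^\pi\otimes\dots\otimes\eta_k^\pi],\qquad c_\pi=(-1)^{\#\pi-1}(\#\pi-1)!. \tag{6}$$

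Here $\pi$ runs over the partitions of $\{1,\dots,k\}$. The superscript means that each class of $\pi$ uses its own independent copy of the variables. We have $\sum_\pi|c_\pi|\le k^k$.

Apply to (6) any linear map whose values on the tensor products that can occur have norm at most $A$. Then:

- **(C1)** The image of the cumulant has norm at most $k^kA$.
- **(C2)** It changes by at most $2k^{k+1}A\varepsilon$ if the joint law changes by $\varepsilon$ in total variation.
- **(C3)** It has norm at most $2k^{k+1}A\varepsilon$ if the variables split into two non-empty groups whose joint law is within $\varepsilon$ of the product law.

Statement (C3) follows from (C2), because mixed cumulants of independent groups vanish. For a tuple that is not linked, (C3) applies with $\varepsilon=\beta_\xi(2)\le b$.

### 6.1 Proofs of the results of Section 4

**Proof of Lemma 4.1:**
Extend the Haar functions by zero, and put

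$$A_{\chi\chi'}=\sum_i\chi(i)\big(\chi'(i+1)-\chi'(i)\big)=-\sum_i\chi'(i)\big(\chi(i)-\chi(i-1)\big).$$

Then

$$\kappa_2-\Sigma=A\otimes\Gamma_1+A^\top\otimes\Gamma_1^\top-\Phi\otimes\sum_{|j|\ge2}\Gamma_j.$$

The last term has operator norm at most $4nb\le4$. The entries of $A$ are bounded by $4$. An entry vanishes unless a jump of the coarser function lies within distance one of the support of the finer function. Each row and each column therefore has a bounded number of non-zero entries per level, and $\|A\|_{op}\le CJ$. $\square$

**Proof of Lemma 4.2:**
For $1\le r\le n$,

$$\mathrm{Cov}(\xi_1+\dots+\xi_r)=r\Gamma-(\Gamma_1+\Gamma_1^\top)-\sum_{|j|\ge2}\min(|j|,r)\Gamma_j. \tag{7}$$

Here $-(\Gamma_1+\Gamma_1^\top)\le2\Gamma_0$, and the last sum has nuclear norm at most $4rb$.

(i) Let $r=r_\alpha$. On a dyadic interval of length at most $h$, one Haar function of level $h$ is constant and equal to $\pm1$, and the others vanish. The matrix in (i) is thus block diagonal in $\chi$. By (7), each block has norm at most

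$$\frac{2h}r(r\delta+2w+4rb)\le2h\delta+\frac{4hw}r+8.$$

Either $r=h$ or $r\ge w/\delta$, so $hw/r\le\max(1,h\delta)$. This proves (i).

(ii) Let $r=\#I$. The case $r=1$ is trivial. Otherwise $1<r\le w/\delta$, so $w>1/n$. Since $\mathrm{tr}\,\Gamma_0\le1$, this gives $\dim F_{\delta,w}\le2/w$.

Let $s_i$ be the projection of $\xi_1+\dots+\xi_i$ onto $F_{\delta,w}$. Then $|P_\alpha S_I|$ has the law of $|s_r|$. Taking traces in (7) gives $E|s_i|^2\le2+2+4=8$ for $i\le r$, and so $\Pr(|s_i|>9)<1/10$.

We now use a stopping argument of Hoffmann-Jørgensen type. Let $\mathcal F_i=\sigma(\xi_j:j\le i)$. Call $i\in\{0,\dots,r\}$ *good* if the conditional law of $(\xi_j)_{j\ge i+2}$ given $\mathcal F_i$ is within $1/10$ of its unconditional law in total variation. This event belongs to $\mathcal F_i$ and fails with probability at most $10b$. At a good time,

$$\Pr(|s_r-s_i|>10\mid\mathcal F_i)\le1/5.$$

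Let $\tau$ be a stopping time which is good when finite. Let $\tau'$ be the first later good time with $|s_{\tau'}-s_\tau|>20$. If $\tau'$ is finite, then $|s_r-s_{\tau'}|\le10$ with conditional probability at least $4/5$, and this forces $|s_r-s_\tau|>10$. Hence $\Pr(\tau'<\infty\mid\mathcal F_\tau)\le1/4$.

Start at time $0$, if it is good, and iterate. If all times are good, successive stopping positions differ by at most $21$. The event $|s_r|>21J$ then requires at least $J$ further finite stopping times. Therefore

$$\Pr(|s_r|>21J)\le4^{-J}+10(r+1)b\le21r/n.\qquad\square$$

**Proof of Proposition 4.3:**
Let $M=21J$ and $r_*=\min_lr_{\alpha_l}$. For the $a$-th dyadic interval $I$ of length $r$, put

$$\eta_a^{\alpha,r}=P_\alpha S_I\,1\{|P_\alpha S_I|\le M\},\qquad T_r=\sum_{(a_1,\dots,a_k)\text{ linked}}\kappa(\eta_{a_1}^{\alpha_1,r},\dots,\eta_{a_k}^{\alpha_k,r}).$$

Then $T_1=T$. For every $r$, the sequence of blocks has mixing coefficients at most $\beta_\xi$.

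*Step 1: changing the block length.* Let $2r\le r_*$. The sum $T_{2r}$ has at most $k^kn/(2r)$ terms. In each of them, replace every $\eta_a^{\alpha,2r}$ by $\eta_{2a-1}^{\alpha,r}+\eta_{2a}^{\alpha,r}$. By Lemma 4.2(ii), this alters the $k$ variables with probability at most $84kr/n$. By (C2), the total change is at most $(Ck^2M)^k$.

Expand each new term into $2^k$ cumulants. Every linked tuple of blocks of length $r$ occurs exactly once. By (C3) and (4), the other tuples contribute at most $nk^k2^k\cdot2k^{k+1}M^kb\le(Ck^2M)^k$. Summing over $r$ gives

$$|T-T_{r_*}|\le J(Ck^2M)^k. \tag{8}$$

From now on $r=r_*$, and we omit it from the notation.

*Step 2: variance of the truncated sums.* Put $\widetilde S^\alpha=\sum_a\eta_a^\alpha$ for $\alpha\in\{\alpha_1,\dots,\alpha_k\}$. Step 1 applies also to the two slots $(\alpha,\alpha)$, up to the block length $r_*$. It shows that the linked part of $\mathrm{Cov}(\widetilde S^\alpha)$ is within $C\ell^3$ of $P_\alpha\kappa_2P_\alpha$. The remaining part has norm at most $4nbM^2$. Since $\|P_\alpha\Sigma P_\alpha\|_{op}\le2h\delta$, Lemma 4.1 gives

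$$\|\mathrm{Cov}(\widetilde S^\alpha)\|_{op}\le C\ell^3u_\alpha. \tag{9}$$

*Step 3: writing the cumulant as a covariance.* Choose slots $p\ne q$ with $r_{\alpha_q}=r_*$ and $1\in\{p,q\}$. If $r_{\alpha_1}=r_*$, take $q=1$ and $p=2$. Otherwise take $p=1$.

Let $\mathcal U$ be the set of tuples $\mathbf a=(a_l)_{l\ne p}$ of diameter less than $k$. Let $T'$ be the sum of $\kappa(\eta_{a_1}^{\alpha_1},\dots,\eta_{a_k}^{\alpha_k})$ over $\mathbf a\in\mathcal U$ and *all* $a_p$. This sum contains every linked tuple.

To the other tuples we apply (C3). If $a_p$ has distance $s\ge2$ from the convex hull of $\mathbf a$, we take $\varepsilon=\beta_\xi(s)$. For the at most $k+2$ remaining values of $a_p$, we take $\varepsilon=b$. Since $\#\mathcal U\le nk^{k-1}$,

$$|T'-T_{r_*}|\le(Ck^2M)^k. \tag{10}$$

In (6), let the class containing $p$ use the original sequence $\xi$, and put

$$\Psi_{\mathbf a}=\sum_\pi c_\pi E\Big[\bigotimes_{l\ne p}(\eta_{a_l}^{\alpha_l})^\pi\ \Big|\ \xi\Big],\qquad\Psi=\sum_{\mathbf a\in\mathcal U}\Psi_{\mathbf a}.$$

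The tensor $\Psi_{\mathbf a}$ depends only on the blocks listed in $\mathbf a$, and $|\Psi_{\mathbf a}|\le k^kM^{k-1}$. Its mean is a cumulant with one constant argument, and so is zero. Up to the order of the slots,

$$T'=E[\widetilde S^{\alpha_p}\otimes\Psi].$$

*Step 4: variance of $\Psi$.* If $p=1$, let $\Theta$ be the scalar product with a tensor $A$ of order $k-1$ with $|A|=1$. We regard $A$ as a matrix whose rows correspond to slot $q$. If $q=1$, let $\Theta$ be contraction of that slot with $e$, and put $A=e$. In both cases $\Theta$ has norm at most one, and

$$\Big|\Theta\bigotimes_{l\ne p}y_l\Big|\le M^{k-2}|A^\top y_q|\qquad\text{if all }|y_l|\le M.$$

Jensen's inequality gives

$$E|\Theta\Psi_{\mathbf a}|^2\le k^{2k}M^{2k-4}E|A^\top\eta_{a_q}^{\alpha_q}|^2.$$

Each value of $a_q$ occurs in at most $(2k)^{k-2}$ tuples. As $r_*=r_{\alpha_q}$, Lemma 4.2(i) gives $\sum_aE|A^\top\eta_a^{\alpha_q}|^2\le12u_{\alpha_q}$.

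Group the tuples by their smallest entry, so that each group has at most $k^{k-1}$ members. For two groups whose smallest entries differ by at most $k$, use the Cauchy–Schwarz inequality. For the other pairs, use absolute regularity. We obtain

$$E|\Theta\Psi|^2\le(2k+1)k^{k-1}\sum_{\mathbf a}E|\Theta\Psi_{\mathbf a}|^2+4nb\,(k^{2k-1}M^{k-1})^2\le(Ck^2M)^{2k}u_{\alpha_q}. \tag{11}$$

*Step 5: conclusion.* If $p=1$, then $\langle T'(e),A\rangle=\mathrm{Cov}(\langle e,\widetilde S^{\alpha_1}\rangle,\Theta\Psi)$, and we take the supremum over $A$.

If $q=1$, then $T'(e)=E[\widetilde S^{\alpha_2}\otimes\Theta\Psi]$. Here we sum the inequality $|E[\widetilde S^{\alpha_2}\psi]|^2\le\|\mathrm{Cov}(\widetilde S^{\alpha_2})\|_{op}E\psi^2$ over the coordinates $\psi$ of $\Theta\Psi$.

In both cases (9) and (11) give

$$|T'(e)|\le C\ell^{3/2}(Ck^2M)^k\sqrt{u_{\alpha_p}u_{\alpha_q}}.$$

Since $k^2M\le C\ell^3$ and $u_\alpha\ge1$, the assertion follows from (8) and (10). $\square$

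### 6.2 Proofs of the results of Section 5

**Proof of Proposition 5.1:**
Fix $i$. Let $S'$ be the sum of the $V_j$ with $|j-i|\le J+1$, and let $S''=S-S'$. Put $v=\sqrt{J+1}$ and $\rho=(2J+3)v$, so that $|V_i|\le v$ and $|S'|\le\rho$. By the choice of $\lambda$, the quantity $\rho\sqrt{(J+1)/\lambda}$ is smaller than any prescribed absolute constant.

Let $\theta_k=\kappa(V_i,S',\dots,S')$, with $k$ copies of $S'$, so that $\theta_0=0$. Consider

$$\Delta(s)=E\langle V_i,g(S''+sS')\rangle-\sum_{k=0}^J\frac{s^k}{k!}\langle\theta_k,E\nabla^kg(S''+sS')\rangle.$$

Expand each term up to total degree $J$ in $s$. By (5), (C1) and $(k+1)^{k+1}/k!\le C^{k+1}$, the remainders at $s=1$ add up to at most $v(C\rho)^{J+1}\gamma_{J+1}\le v/n$.

To compute the coefficient of $s^r$, $r\le J$, put $\Upsilon=\nabla^rg(S'')$. We use, coordinate by coordinate, the identity

$$E\Big[\eta_0\prod_{l\in\mathcal A}\eta_l\Big]=\sum_{\mathcal B\subset\mathcal A}\kappa\big(\eta_0,(\eta_l)_{l\in\mathcal B}\big)\,E\prod_{l\in\mathcal A\setminus\mathcal B}\eta_l.$$

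Here $\eta_0$ stands for $V_i$, and $\mathcal A$ lists $r$ copies of $S'$ together with $\Upsilon$. The subsets $\mathcal B$ that omit $\Upsilon$ cancel against the second part of $\Delta$. The coefficient of $s^r$ is therefore

$$\sum_{k=0}^r\frac1{k!\,(r-k)!}\,\mathcal C\Big(\kappa(V_i,\underbrace{S',\dots,S'}_k,\Upsilon)\otimes E(S')^{\otimes(r-k)}\Big), \tag{12}$$

where $\mathcal C$ contracts $\Upsilon$ with the other $r+1$ factors.

Expand the cumulant in (12) into terms $\kappa(V_i,V_{j_1},\dots,V_{j_k},\Upsilon)$. Since $k\le J$, the indices $j_l$ miss an integer in $[i-J-1,i-1]$ and an integer in $[i+1,i+J+1]$. These two integers cut the sequence into three parts. The middle part contains $V_i$, while $\Upsilon$ depends only on the outer parts.

The law of the three parts is within $2b$ of the product of their laws, and the law of the two outer parts is within $b$ of its product. Thus (C3) applies with $\varepsilon=3b$. It follows that (12) is at most $Cbv(C\rho)^r\gamma_r$ in modulus. Summing over $r$ gives $|\Delta(1)|\le Cv(b+1/n)$.

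Finally, the expansion of $\theta_k$ contains all linked tuples $(i,j_1,\dots,j_k)$. By (C3), removing the other tuples changes $\Delta(1)$ by at most $Cbv\sum_{k\le J}(C\rho)^k\gamma_k\le Cbv$. Sum over $i$ and use (4). $\square$

**Proof of Lemma 5.2:**
Almost everywhere, $|\langle\nabla f,y\rangle|\le\|y\|\le|y|$ for all $y$. Let $\zeta$ be a standard Gaussian vector and $H_r(\zeta)$ its Hermite tensor of order $r$. Gaussian integration by parts gives

$$\nabla^{r+1}f_t(x)=E\big[\nabla f(x+\Omega_t^{1/2}\zeta)\otimes(\Omega_t^{-1/2})^{\otimes r}H_r(\zeta)\big].$$

For a tensor $A$ of order $r$ and $q\ge2$, hypercontractivity (see [Bog]) states that

$$\big(E|\langle A,H_r(\zeta)\rangle|^q\big)^{1/q}\le(q-1)^{r/2}\sqrt{r!}\,|A|.$$

With $q=2$ and $\Omega_t\ge\lambda\,\mathrm{Id}$, this gives (5).

Further, $|\langle T,\nabla^kf_t(x)\rangle|\le E\|y\|$, where the random vector $y$ is defined by

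$$\langle e,y\rangle=\big\langle(\Omega_t^{-1/2})^{\otimes(k-1)}T(e),H_{k-1}(\zeta)\big\rangle.$$

Now $E\|y\|\le(n\,\#\mathcal T)^{1/q}\sup_{|e|\le1}(E|\langle e,y\rangle|^q)^{1/q}$. Take $q=\max(2,\ell)$. $\square$

**Proof of Proposition 5.3:**
Let $a=\sqrt{1-t}$ and $\phi(t)=Ef_t(aS)$. The differences $\phi(0)-Ef(S)$ and $\phi(1)-Ef(S^*)$ are at most $\sqrt\lambda\,E\|\zeta\|\le C\ell^8$ in modulus. For $0<t<1$,

$$2\phi'(t)=\langle\Sigma,E\nabla^2f_t(aS)\rangle-a^{-1}E\langle S,\nabla f_t(aS)\rangle.$$

Proposition 5.1, applied to $g(x)=(\nabla f_t)(ax)$, yields

$$2|\phi'(t)|\le\frac{C\sqrt\ell}a+\sup_x|\langle\Sigma-\kappa_2,\nabla^2f_t(x)\rangle|+\sum_{k=3}^{J+1}\frac{\sup_x|\langle\kappa_k,\nabla^kf_t(x)\rangle|}{(k-1)!}. \tag{13}$$

By Lemmas 4.1 and 5.2, the second term is at most $C\ell^{3/2}\lambda^{-1/2}\le C$.

If $\delta>1/n$, the range of $P_\alpha$ lies in an invariant subspace of $\Sigma$ on which $\Sigma\ge h\delta/2$. If $\delta=1/n$, then $u_\alpha\le2$. In either case $\omega_\alpha:=\|\Omega_t^{-1/2}P_\alpha\|_{op}$ satisfies

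$$\omega_\alpha^2\le\frac1\lambda,\qquad u_\alpha\omega_\alpha^2\le\frac{3u_\alpha}{1+tu_\alpha}\le\frac3{t+1/(5n)}. \tag{14}$$

For $k\ge3$, split $\kappa_k$ into its at most $(C\ell^3)^k$ pieces $T=(P_{\alpha_1}\otimes\dots\otimes P_{\alpha_k})\kappa_k$. Both $\kappa_k$ and $\nabla^kf_t$ are symmetric, so we may assume that $u_{\alpha_1}$ is the smallest of the $u_{\alpha_l}$.

Take $j$ from Proposition 4.3 and any $j'\notin\{1,j\}$. Then $u_{\alpha_1}\le u_{\alpha_{j'}}$. Use the second bound of (14) in the slots $j$ and $j'$, and the first bound in the other slots. This gives

$$\sup_{|e|\le1}\big|(\Omega_t^{-1/2})^{\otimes(k-1)}T(e)\big|\le(C\ell^4)^k\,\frac{3\lambda^{-(k-3)/2}}{t+1/(5n)}.$$

By Lemma 5.2, the last sum in (13) is at most

$$\frac{C\ell^{22}}{t+1/(5n)}\sum_{k\ge3}\Big(\frac{C\ell^{15/2}}{\sqrt\lambda}\Big)^{k-3}.$$

The constant in the ratio does not depend on $C_0$, so the series is at most $2$ for large $C_0$. Integration over $t$ contributes a factor $C\log n\le C\ell$. $\square$

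### 6.3 Proofs of the results of Section 3

**Proof of Theorem 3.1:**
(i) Constants may now depend on $d$. The hypothesis gives $\sum_{r\ge1}\beta(r)\le L+L\sum_j\beta(jL)\le2L$. Hence $Q(\mathbb R^d)\le11L$ by (2).

On each axis, take the open and the closed half-lines ending at the quantiles of the marginal of $Q$, in steps of mass $N^{-4}$. Add $\emptyset$ and $\mathbb R$, and allow repetitions. We get a chain of half-lines that cuts the axis into $2^A\le CN^5$ cells, some possibly empty. Every orthant $O$ lies between two grid orthants $O^-\subset O^+$ with $Q(O^+\setminus O^-)\le dN^{-4}$.

Let $\Xi(x)$ be the vector of indicators of all products of dyadic intervals of cells, and put $a=(A+1)^{d/2}$. Then $|\Xi(x)|=a$. A grid orthant $O$ is a disjoint union of at most $a^2$ such products, so $1_O=a\langle e_O,\Xi\rangle$ with $|e_O|\le1$. Define

$$\xi_i=\frac1{2aL}\sum_{t=(i-1)L+1}^{iL}\big(\Xi(U_t)-E\,\Xi(U_t)\big).$$

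Let $n$ be the smallest power of two with $n\ge\max(4,N/L)$. Then $n\le4N/L$ and $\beta_\xi(j)\le\beta((j-1)L)$ for $j\ge2$, so (4) holds. Moreover $\Gamma$ is the covariance of $K_L(\Xi)/(2aL)$.

Apply Theorem 3.5 with $\mathcal T=\{e_O\}$, for which $\ell\le C\log N$. Using conditional distributions, extend the vectors $2aL\xi_i^*$ to a Kiefer process with these block increments. Then

$$E\max_{i\le n}\ \max_{O\text{ in the grid}}|R_{iL}(O)-K_{iL}(O)|\le CLa^2\ell^{24}\le CL(\log N)^{d+24}.$$

Within one stretch of $L$ observations, $R_k(O)$ changes by at most $L$. The corresponding increments of $K_k(O)$ have variance at most $11L^2$. Their maximum over $k\le N$ and the grid therefore has mean at most $CL\sqrt{\log N}$.

For an arbitrary orthant and $k\le N$, the inequality $P\le Q$ gives

$$R_k(O^-)-dN^{-3}\le R_k(O)\le R_k(O^+)+dN^{-3}.$$

Dudley's bound gives $E\sup_O|G(O)-G(O^\pm)|\le CN^{-2}\sqrt{\log N}$. Summing this over $G_1,\dots,G_N$ completes the proof of (i).

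(ii), (iii) For large $s$, the hypothesis of (i) holds with $N=2^s$ and $L=L_s$. Here $L_s=\lceil C2^{s/p}\rceil$ in case (ii), $L_s=\lceil Cs\rceil$ in case (iii), and $C$ depends on the mixing rate.

Consider the pieces $(U_t:2^s+L_s<t\le2^{s+1})$. Berbee's lemma [Ber] provides independent copies of them such that the $s$-th copy differs from the original with probability at most $\beta(L_s)$. Since $\beta(L_s)\le L_s2^{-s}$, almost surely only finitely many copies differ.

With independent randomisations, extend each copy to a stationary stretch on $(2^s,2^{s+1}]$ and apply (i) to it. Call the resulting error $\varepsilon_s$. The Gaussian stretches are independent, so they can be concatenated to one Kiefer process. By (i),

$$\sum_s\frac{\varepsilon_s+L_s}{L_ss^{d+26}}<\infty\qquad\text{almost surely}.$$

As the denominators increase,

$$D_{2^{s+1}}\le O(1)+\sum_{s'\le s}(\varepsilon_{s'}+L_{s'})=O(L_ss^{d+26}).\qquad\square$$

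**Proof of Proposition 3.2:**
Let $T_s,\omega_s$, $s\in\mathbb Z$, be independent, with $\omega_s$ uniform on $[0,1]$ and $\Pr(T_s\ge r)=r^{-p}$ for integers $r\ge1$, the $T_s$ being integer valued. Each $t$ lies in at least one, and in finitely many, of the intervals $[s,s+T_s)$. Put $U_t=\omega_s$ for the longest of them, taking the smallest $s$ in case of a tie.

The past $(U_t)_{t\le0}$ depends only on indices $s\le0$. Deleting these indices changes $(U_t)_{t\ge r}$ with probability $O(r^{1-p})$. Hence $\beta(r)=O(r^{1-p})$. The law $P$ is uniform and $Q\ll P$, so $x\mapsto K_N((-\infty,x])$ is continuous.

Let $a=\lceil N^{1/p}\rceil$. With probability tending to $1-e^{-1/2}$, some $s\in[1,N/2]$ has $T_s\ge a$. The expected number of such $s$ for which $[s,s+a)$ meets another interval of length at least $a$ is $O(a^{1-p})$. So, with probability bounded away from zero, one value occurs $a$ times among $U_1,\dots,U_N$. Then $R_N$ has a jump of size at least $a$, and $D_N\ge a/2$. $\square$

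**Proof of Corollary 3.3:**
Apply Theorem 3.1(i) in dimension $d+1$ with $L=\lceil C\log N\rceil$, and put $G=K_N/\sqrt N$. Then $ED_N=O((\log N)^{d+26})$, which deals with the first term.

For the second term, write

$$z1_O=\int_{\mathbb R}f_{O,y}\,dy,\qquad f_{O,y}(x,z)=1_O(x)\big(1\{z>y\}-1\{y<0\}\big).$$

Each $f_{O,y}$ is a difference of two orthants and vanishes outside $A_y=\{|z|\ge|y|\}$. The first marginal of $|\nu_t|$ is at most $2P$, and for $t\ne0$ its mass is at most $2\beta(|t|)$. Hence $Q(A_y)\le CP(A_y)^{1/2}$, which decays exponentially in $|y|$.

Dudley's bound, for $Q$ restricted to $A_y$, gives $E\sup_O|G(f_{O,y})|\le CQ(A_y)^{1/2}$. We may thus take $G(z1_O)=\int G(f_{O,y})\,dy$. Also $E\sup_O|R_N(f_{O,y})|\le2NP(A_y)$.

For large $C'$, the range $|y|>C'\log N$ therefore contributes $O(1)$ to the expected error. The remaining range contributes at most $4C'(\log N)\,ED_N$. $\square$

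**Proof of Theorem 3.4:**
Let $\Pi$ be the transition operator of the chain. By (3), any two of its transition laws are at bounded $\chi^2$ distance, and so overlap by a fixed positive amount. The chain is therefore uniformly ergodic, and (A1) holds. Its stationary distribution function $F$ is continuous and strictly increasing.

For $0\le u\le1$ put

$$B(u)=G(1\{F(x)\le u\}),\qquad W(u)=G(z1\{F(x)\le u\}),\qquad W^0(u)=W(u)-uW(1).$$

The variables $Z_t1\{F(X_t)\le u\}$ are martingale differences, so $W/\sigma$ is a standard Brownian motion. Uniform ergodicity gives $\mathrm{Var}(B(u)-B(v))\le C|u-v|$.

*Step 1: the law of $(B,W^0)$ has a density with respect to the product of its marginals.* Let $\mathcal D$ be the closure in $L_2$ of the variables $h(X_1)-\Pi h(X_0)$ with $h$ bounded. Let

$$\mathcal Z=\Big\{c(X_0)Z_0:\ c\in L_2(F),\ \int c\,dF=0\Big\}.$$

For a bounded centred function $a$, the function $h=\sum_{r\ge0}\Pi^ra$ is bounded, and

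$$\sum_{t\le N}a(X_t)=\sum_{t\le N}\big(h(X_{t+1})-\Pi h(X_t)\big)+O(1).$$

Hence the Gaussian spaces of $B$ and $W^0$ are jointly isometric to a subspace of $\mathcal D$ and to $\mathcal Z$. By the Feldman–Hájek theorem (see [Bog]), it suffices to show that the orthogonal projection from $\mathcal D$ to $\mathcal Z$ is Hilbert–Schmidt with operator norm less than one.

For $\eta=h(X_1)-\Pi h(X_0)$ and any $x,x'$,

$$c_\eta(x):=E[Z_0\eta\mid X_0=x]=\int zf_z(z)\big(h(m(x)+z)-\Pi h(x')\big)dz.$$

By (3) and the Cauchy–Schwarz inequality, $c_\eta(x)^2\le CE[\eta^2\mid X_0=x']$. Averaging over $x'$ gives $c_\eta(x)^2\le CE\eta^2$ for every $x$. Hence $\sum_ic_{\eta_i}(x)^2\le C$ for every orthonormal family $(\eta_i)$ of such variables. The projection of $\eta$ onto $\mathcal Z$ has squared norm at most $\sigma^{-2}\int c_\eta^2dF$. The projection is thus Hilbert–Schmidt.

If its norm were one, compactness would give a non-zero element $c(X_0)Z_0$ of $\mathcal D\cap\mathcal Z$. Since $f_z>0$, there would be functions $h_i$ with $h_i(y)-\Pi h_i(x)\to c(x)(y-m(x))$ for almost all $(x,y)$. Then $h_i(y)-h_i(y')\to c(x)(y-y')$, and the left side does not involve $x$. So $c$ is constant, hence zero, a contradiction.

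Denote the density by $\mathcal L$. Under the product law, $E[\mathcal L\mid W^0]=1$.

*Step 2: construction of the $g_{jk}$.* Put $q_0=0$, $q_N=1$ and

$$q_i=\inf\{u:Nu+\sqrt NB(u)\ge i\},\qquad0<i<N.$$

These points increase strictly, and $Nq_i+\sqrt NB(q_i)=i$.

Let the block $(j,k)$ consist of the ranks $i+1,\dots,i+2r$, where $2r=N2^{-j}$. Let $a/N$ and $a'/N$ be the lengths of $[q_i,q_{i+r}]$ and $[q_{i+r},q_{i+2r}]$. Let $w$ and $w'$ be the increments of $\sqrt NW$ over these intervals. Define

$$\widetilde g_{jk}=\frac{a'w-aw'}{\sigma\sqrt{aa'(a+a')}}.$$

These are the integrals, against $dW^0/\sigma$, of the Unbalanced Haar functions of the partition $(q_i)$ for Lebesgue measure. Those functions are orthonormal, have mean zero and depend only on $B$. Under the product law, the $\widetilde g_{jk}$ are therefore independent standard normal variables, independent of $B$. For fixed $(j,k)$, they converge in probability to the ordinary Haar coefficients $g^0_{jk}$ of $dW^0/\sigma$.

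We continue under the product law. Given $\varepsilon>0$, approximate $\mathcal L$ within $\varepsilon$ in $L_1$ by $\mathcal L_\varepsilon(B,g^0)$. Here $\mathcal L_\varepsilon$ is bounded, depends on finitely many of the $g^0_{jk}$, and is uniformly Lipschitz in them. Then

$$E|\mathcal L-\mathcal L_\varepsilon(B,\widetilde g)|\le\varepsilon+o(1).$$

The variable $E[\mathcal L_\varepsilon(B,\widetilde g)\mid\widetilde g]$ has the same law as $E[\mathcal L_\varepsilon(B,g^0)\mid W^0]$, which is within $\varepsilon$ of $1$ in $L_1$. Hence $E\big|E[\mathcal L\mid\widetilde g]-1\big|\to0$.

This says that the true law of $\widetilde g$ approaches that of independent standard normal variables in total variation. A maximal coupling gives independent standard normal $g_{jk}$ with $\Pr(g\ne\widetilde g)\to0$.

*Step 3: the error.* The following statements hold simultaneously with probability tending to one.

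The supremum in Corollary 3.3 is at most $(\log N)^{29}$, and $\max_t|Z_t|+\max_{j,k}|g_{jk}|\le C\log N$. Hence the number of $t$ with $F(X_t)\le q_i$ differs from $i$ by at most $(\log N)^{29}$. The sum of the $Z_t$ over the $i$ smallest design points is therefore $\sqrt NW(q_i)+O((\log N)^{30})$, uniformly in $i$. Consequently

$$N2^{-j/2}\widehat\rho_{jk}=w-w'+O((\log N)^{30}). \tag{15}$$

The increments of $B$ and $W$ over any interval $[u,v]$ are at most $C\sqrt{(v-u+1/N)\log N}$ in modulus. It follows that $|a-r|$, $|a'-r|$, $|w|$ and $|w'|$ are all $O(\sqrt r\log N)$.

If $r\ge(\log N)^4$, then $a/r$ and $a'/r$ equal $1+O(r^{-1/2}\log N)$, and so

$$\sigma\sqrt{2r}\,g_{jk}=w-w'+O((\log N)^2).$$

If $r<(\log N)^4$, both $\sigma\sqrt{2r}\,g_{jk}$ and $w-w'$ are $O((\log N)^3)$. Insert these estimates into (15) and multiply by $2^{j/2}/N$. Since $2^{j/2}\sqrt{2r}=\sqrt N$, the theorem follows. $\square$
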